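# Piecewise affine systems identification without parameter bounds: a necessary and sufficient condition for asymptotic optimality

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the prediction error identification of piecewise affine models with $p$ hinges. Prandini proved asymptotic optimality for a compact parameter set and bounded, geometrically beta-mixing data. Here the parameters are unconstrained and the data are only ergodic with finite variance, so that uniform convergence of the empirical cost fails. Under an excitation condition, we prove that all approximate minimizers are asymptotically optimal if and only if $p$ hinges can predict strictly better than $p-1$. In particular, no bound, penalty or clipping is needed for a system that is not itself piecewise affine. Under further assumptions we obtain a finite-sample bound and, for systems in the model class, the exact almost sure rate $2\sigma^2\ln\ln t/t$. Finally, we show that no algorithm can also cover all the systems excluded by our criterion, and that neither part of the excitation condition can be dropped.**

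## I. INTRODUCTION

Suppose that a model of a nonlinear discrete time system, with scalar input $u$ and scalar output $y$, is to be built from one record of data. A candidate model predicts $y_k$ by $f(\phi_{k-1})$, where $\phi_{k-1}$ collects finitely many past inputs and outputs. Prediction Error Minimization (PEM) selects a predictor $\hat f_t$ by minimizing the first of the costs

$$J_t(f)=\frac1t\sum_{k=1}^t(y_k-f(\phi_{k-1}))^2,\qquad \bar J(f)=E[(y_k-f(\phi_{k-1}))^2].$$

The second cost measures performance on new data. The method is *asymptotically optimal* if $\bar J(\hat f_t)$ tends almost surely (a.s.) to the infimum of $\bar J$ over the candidates.

For hinging hyperplanes models [2], Prandini [1] proved asymptotic optimality under three restrictions: a compact parameter set, bounded signals, and geometric beta-mixing. For a compact parameter set, classical uniform laws of large numbers allow the last two to be replaced by finite variance and ergodicity [3]. Compactness is a more serious restriction. Without it, a hinge of arbitrary slope can be placed just beyond the observed regressors, and $\sup_f(\bar J(f)-J_t(f))$ is infinite for every $t$. Moreover, the parameters of nearly optimal models may have to diverge, for instance when the system has a discontinuity.

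Later results in learning theory exclude this situation by assumption. The ergodic uniform law of [4] concerns classes of sets, and the maximal inequalities of [5] concern uniformly bounded classes. The usual analysis of least squares over unbounded classes clips the estimate [6]. The small-ball method [7] and the sharp rates for dependent data in [8], [9] require a small-ball or norm comparison property on the class. Unconstrained hinge functions have neither, since they can be arbitrarily large on sets of arbitrarily small probability and zero elsewhere. The results of [8], [9] also need a convex class or a correctly specified model.

This paper treats the unconstrained, unclipped estimate and contains four results.

1. Under an excitation condition, PEM is asymptotically optimal exactly when no hinge is superfluous (Theorem 1). The system need not belong to the model class.
2. In that case, for geometrically mixing data with exponential tails, the excess cost is of order $\sqrt{d/t}$ up to logarithms, where $d$ is the dimension of the regressor. For log-concave regressors the constant depends neither on $d$ nor on their distribution (Theorem 2).
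3. For systems in the model class, we find the exact almost sure rate and its constant, without any mixing assumption (Theorem 3). This also sharpens [1] on compact parameter sets.
4. Every algorithm that succeeds in the cases covered by Theorem 1 has unbounded cost for some beta-mixing system with a superfluous hinge (Theorem 4). Both parts of the excitation condition are needed (Proposition 3).

The closest work in technique is that of Dereich, Jentzen and Kassing [10], on the existence of best approximations by shallow ReLU networks for a fixed measure. The description of limits of hinge functions, the cell decomposition in Steps 1 and 2 of Proposition 1, and the geometric form of our excitation condition come from there. They also characterize when one more hinge lowers the theoretical cost. What we add to their argument is its extension to varying measures and the envelope bound in Step 3, which together control the identified model away from the data.

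The comparison with a model having one component fewer is modeled on Pollard's analysis of $k$-means [11], of which [12] gives a finite-sample version. A law of the iterated logarithm for smooth stable autoregressions is in [13], and asymptotic normality for continuous threshold autoregressions is in [14]. Theorem 4 uses the diagonal scheme familiar from impossibility results for nonparametric estimation under ergodicity [15], here with a finite dimensional class of competitors.

Section II introduces the models and the assumptions. The results and their proofs are in Section III, and Section IV discusses what remains open.

## II. MATHEMATICAL FRAMEWORK

Let $\phi_{k-1}=[y_{k-1},\dots,y_{k-n},u_{k-1},\dots,u_{k-m}]^T\in\Re^d$, where $d=n+m$. The candidate predictors form the class $\mathcal F_p$ of all functions

$$f(x;\theta)=\gamma_0+\alpha_0x+\sum_{i=1}^p\eta_i|\gamma_i+\alpha_ix|,\qquad\theta\in\Re^{(p+1)(d+2)-1}.$$

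We write $P$ for the law of $w_k=(y_k,\phi_{k-1})$, $\mu$ for the law of $\phi_{k-1}$, and $P_t$ for the empirical distribution of $w_1,\dots,w_t$. For a probability $Q$ on $\Re\times\Re^d$ let

$$J_Q(f)=\int(z-f(x))^2\,dQ(z,x),\qquad J_p^\star(Q)=\inf_{f\in\mathcal F_p}J_Q(f),\qquad \bar J_p^\star=J^\star_p(P).$$

With $f^\circ(x)=E[y_k\mid\phi_{k-1}=x]$ we have

$$\bar J(f)=\bar J(f^\circ)+\|f-f^\circ\|^2_{L^2(\mu)}.\tag{1}$$

A *PEM sequence* is any sequence $\hat f_t\in\mathcal F_p$ such that

$$\xi_t:=J_t(\hat f_t)-\inf_{\mathcal F_p}J_t\to0 .$$

A hyperplane is *splitting* if both of its open sides have positive $\mu$-measure.

*Assumption 1:* The process $\{(y_k,u_k)\}$ is strictly stationary and ergodic, with finite second moments. □

*Assumption 2 (excitation):* (i) Every hyperplane has $\mu$-measure zero. (ii) Every splitting hyperplane meets the interior of the support of $\mu$. □

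*Remark 1:* Assumption 2 holds whenever $\mu$ has a density and its support is the closure of a connected open set. The density need not be continuous, bounded, or bounded away from zero. An example is a stationary nonlinear ARX system with additive Gaussian white noise, driven by an independent i.i.d. uniform or Gaussian input. No such assumption appears in [1], but Proposition 3 shows that it cannot be omitted once the parameters are free. □

We also need models with jumps, called generalized responses in [10]. Let $\mathcal G_p$ consist of the functions equal $\mu$-almost everywhere (a.e.) to

$$g+\sum_{i=1}^{s}b_i\operatorname{sgn}\ell_i,\qquad g\in\mathcal F_r,\quad r+2s\le p,$$

where $b_i,\ell_i$ are affine and $\ell_i$ is not constant. As $K\to\infty$, the function $|K\ell+b|-|K\ell|$ tends to $b\operatorname{sgn}\ell$ outside $\{\ell=0\}$, and it is dominated by $|b|$. Hence $\mathcal G_p$ lies in the $L^2(\mu)$ closure of $\mathcal F_p$, and

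$$\bar J(f)\ge\bar J_p^\star\quad\text{for all }f\in\mathcal G_p.\tag{2}$$

Affine functions are identified with their coefficient vectors. For any function $f$ we set $\|f\|_*=\sup_x|f(x)|/(1+|x|)$.

## III. ASYMPTOTIC OPTIMALITY OF THE UNCONSTRAINED MODEL

We first prove a deterministic fact which takes the place of uniform convergence. A sequence of models with bounded cost can become large only by giving up a hinge in the limit.

*Lemma 1:* Let $\mu$ have finite second moments and satisfy Assumption 2. Let $\ell_1,\dots,\ell_r$ define distinct splitting hyperplanes. Then the linear map sending affine functions $(b_0,\dots,b_r)$ to $b_0+\sum_ib_i\operatorname{sgn}\ell_i\in L^2(\mu)$ is injective.

*Proof.* Suppose the sum vanishes a.e. It is affine on each open cell cut out by the hyperplanes. By Assumption 2(i), this affine piece is zero if the cell has positive measure. By Assumption 2(ii), the $i$th hyperplane contains an interior point of the support, which can be chosen outside the other hyperplanes. The two cells adjacent to that point have positive measure, and their affine pieces differ by $2b_i$. Thus $b_i=0$ for $i\ge1$, and then $b_0=0$. □

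In particular, a member of $\mathcal F_p$ lies outside $\mathcal G_{p-1}$ exactly when its hinges have nonzero coefficients and lie on $p$ distinct splitting hyperplanes.

*Proposition 1:* Let $P$ have finite second moments and satisfy Assumption 2. Let $Q_j\to P$ weakly, and let $f_j\in\mathcal F_p$, $p\ge 0$, satisfy $\sup_jJ_{Q_j}(f_j)<\infty$. Then there are $f\in\mathcal G_p$ and a subsequence along which

$$J_P(f)\le\liminf_jJ_{Q_j}(f_j)\tag{3}$$

and at least one of the following holds:

(A) $p\ge1$ and $f\in\mathcal G_{p-1}$;

(B) $\sup_j\|f_j\|_*<\infty$ and $f_j\to f$ in $L^2(\mu)$.

*Proof. Step 1: convergence on cells.* Write $f_j=a_j+\sum_i\eta_{ij}|\ell_{ij}|$, where $a_j$ is affine and each $\ell_{ij}$ is affine with coefficient vector of norm one. Pass to a subsequence along which $\ell_{ij}\to\ell_i$ for every $i$. A limit $\ell_i$ may be the constant $\pm1$.

For $s\in\{\pm1\}^p$, call the open cell $D=\{x:s_i\ell_i(x)>0\ \forall i\}$ *charged* if $\mu(D)>0$. The union $G$ of the charged cells has measure one. On each compact subset of $D$, for large $j$, $f_j$ equals the affine function

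$$A_{D,j}=a_j+\sum_is_i\eta_{ij}\ell_{ij}.$$

We claim that $A_{D,j}$ is bounded if $D$ is charged. Otherwise, along a subsequence, its norm diverges and its normalization tends to some $A\ne0$. By Assumption 2(i), there is an open ball $B$ with $P(B)>0$ whose closure lies in $\Re\times(D\cap\{A\neq0\})$. Then $|z-f_j(x)|\to\infty$ uniformly on $B$, while $\liminf Q_j(B)\ge P(B)$. This contradicts the boundedness of the costs.

Along a further subsequence, $A_{D,j}\to A_D$ for each charged $D$. Define $f=A_D$ on $D$. Then $f_j\to f$ locally uniformly on $G$. For continuous $\chi$ with $0\le\chi\le1$ and compact support in $\Re\times G$, weak convergence gives

$$\liminf_j J_{Q_j}(f_j)\ge\int\chi\,(z-f(x))^2\,dP.$$

Letting $\chi$ increase to the indicator of $\Re\times G$ proves (3).

*Step 2: form of the limit.* Call $i$ *idle* if $\ell_i$ has $\mu$-a.e. constant sign. Group the other indices into sets $I_H$ according to the splitting hyperplane $H=\{\ell_i=0\}$. Changing signs of the $\ell_{ij}$, we may assume that $\ell_i>0$ a.e. for idle $i$, and that $\ell_i=\ell_H$ for all $i\in I_H$. Put

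$$b_{0,j}=a_j+\sum_{i\text{ idle}}\eta_{ij}\ell_{ij},\qquad b_{H,j}=\sum_{i\in I_H}\eta_{ij}\ell_{ij}.\tag{4}$$

On each charged cell $D$, the function $b_{0,j}+\sum_Hb_{H,j}\operatorname{sgn}\ell_H$ equals $A_{D,j}$. It therefore converges to $f$ in $L^2(\mu)$. By Lemma 1 and finite dimensionality, $b_{0,j}\to b_0$ and $b_{H,j}\to b_H$, with

$$f=b_0+\sum_Hb_H\operatorname{sgn}\ell_H\quad\text{a.e.}\tag{5}$$

If $|I_H|=1$, then $b_H$ is a multiple of $\ell_H$, so the corresponding term is a hinge. Thus $f\in\mathcal G_r$ with $r=\sum_H\min(|I_H|,2)\le p$. If $r<p$, then (A) holds.

*Step 3: the envelope.* Suppose $r=p$. No index is idle, so $a_j=b_{0,j}$ is bounded. Every group has one or two elements. A group with one element contributes $\pm|b_{H,j}(x)|$ to $f_j(x)$. Consider a group with two elements, say $\{1,2\}$.

If $\eta_{1j}\eta_{2j}\le0$, the triangle inequality gives, for every $x$,

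$$\big|\,\eta_{1j}|\ell_{1j}(x)|+\eta_{2j}|\ell_{2j}(x)|\,\big|\le|\eta_{1j}\ell_{1j}(x)+\eta_{2j}\ell_{2j}(x)|=|b_{H,j}(x)|.$$

If $\eta_{1j}\eta_{2j}>0$, fix $x_0$ with $\ell_H(x_0)=2$. For large $j$ both $\ell_{1j}(x_0)$ and $\ell_{2j}(x_0)$ exceed one, so $|\eta_{1j}|+|\eta_{2j}|\le|b_{H,j}(x_0)|$.

In all cases the contribution of the group is bounded in $\|\cdot\|_*$. Hence $\sup_j\|f_j\|_*<\infty$, and dominated convergence gives (B). □

*Corollary 1:* Let $P$ and $Q_j$ be as in Proposition 1, let $p\ge1$, and let $f_j\in\mathcal F_p$ satisfy $\limsup_jJ_{Q_j}(f_j)<J^\star_{p-1}(P)$. Then

$$\sup_j\|f_j\|_*<\infty,\qquad\limsup_j\,[J_P(f_j)-J_{Q_j}(f_j)]\le0.$$

*Proof.* By (2) and (3), alternative (A) is impossible. Every subsequence therefore has a further subsequence satisfying (B) and (3). Both claims follow. □

### A. Optimality in the ergodic case

*Theorem 1:* Let Assumptions 1 and 2 hold, and let $p\ge1$. The following are equivalent:

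(a) almost surely, every PEM sequence satisfies $\bar J(\hat f_t)\to\bar J_p^\star$;

(b) $\bar J_p^\star<\bar J_{p-1}^\star$;

(c) $f^\circ\notin\mathcal G_{p-1}$.

If they hold, then a.s. every PEM sequence has $\sup_t\|\hat f_t\|_*<\infty$. If they fail, then a.s. some PEM sequence has $\bar J(\hat f_t)\to\infty$.

*Proof.* Fix minimizing sequences for $\bar J$ in $\mathcal F_{p-1}$ and in $\mathcal F_p$. By the ergodic theorem, a.s. $P_t\to P$ weakly and $J_t(g)\to\bar J(g)$ for every member $g$ of these sequences. On this event,

$$\inf_{\mathcal F_r}J_t\to\bar J_r^\star,\qquad r=p-1,\ p.\tag{6}$$

Indeed, the minimizing sequences bound the upper limit, and (2) and (3) bound the lower limit.

*(b) implies (a).* By (6), every PEM sequence has $J_t(\hat f_t)\to\bar J_p^\star<\bar J^\star_{p-1}$. Corollary 1 gives the envelope bound and $\limsup\bar J(\hat f_t)\le\bar J_p^\star$.

*(a) implies (b).* Suppose $\bar J_p^\star=\bar J_{p-1}^\star$. By (6), there is a PEM sequence $g_t$ contained in $\mathcal F_{p-1}$. Let $c_t$ be the largest first coordinate of $\phi_0,\dots,\phi_{t-1}$. The first coordinate $x^{(1)}$ has no atoms under $\mu$, so a.s. $\mu(x^{(1)}>c_t)>0$ for all $t$. The function

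$$\hat f_t=g_t+K_t\,(x^{(1)}-c_t)_+$$

belongs to $\mathcal F_p$ and has the same empirical cost as $g_t$. For $K_t$ large enough, $\bar J(\hat f_t)\ge t$.

*(b) is equivalent to (c)* (compare [10, Proposition 4.5]). If $f^\circ\in\mathcal G_{p-1}$, both optimal costs equal $\bar J(f^\circ)$ by (1) and (2). Conversely, suppose the two costs are equal. Proposition 1 with $Q_j=P$ gives $f\in\mathcal G_{p-1}$ with $\bar J(f)=\bar J^\star_{p-1}=\bar J_p^\star$. By (2), adding a multiple of a hinge to $f$ cannot lower its cost. Hence

$$\int|\gamma+\alpha x|\,(f^\circ-f)\,d\mu=0\quad\text{for all }\gamma,\alpha.$$

Differentiating in $\gamma$ gives $\int\operatorname{sgn}(\gamma+\alpha x)(f^\circ-f)\,d\mu=0$ for $\alpha\ne0$. Letting $\gamma\to\infty$ gives $\int(f^\circ-f)\,d\mu=0$. The finite signed measure $(f^\circ-f)\,d\mu$ thus vanishes on all half-spaces. By the Cramér–Wold theorem it is zero, so $f^\circ=f$ a.e. □

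*Remark 2:* If $f^\circ$ is not piecewise affine, (c) holds for every $p$. By (6), the theorem also covers minimizers of $J_t+\lambda_t|\theta|^2$ with $\lambda_t\downarrow0$, and minimizers over parameter balls with radii tending to infinity, at any speed. Corollary 1 likewise gives asymptotic optimality over an arbitrary parameter set on which the infimum of $\bar J$ is below $\bar J^\star_{p-1}$. □

### B. A finite-sample bound in the beta-mixing case

Let $\beta_l$ be the total variation distance (the supremum over events) between the joint law of $\{w_k\}_{k\le0}$ and $\{w_k\}_{k\ge l}$ and the product of their laws. Write $\|X\|_\psi=\inf\{s>0:Ee^{|X|/s}\le2\}$. In this subsection we assume

$$\|y_k\|_\psi\le1,\qquad\|\,|\phi_k|\,\|_\psi<\infty.\tag{7}$$

The first bound fixes the unit of the output. After rescaling, bounded signals satisfy (7).

*Proposition 2:* Let $p\ge1$ and $\Delta>0$, and let Assumption 2 and (7) hold. There are $\kappa>0$ and $K<\infty$ with the following property. If $|Q(A)-P(A)|\le\kappa$ for all half-spaces $A\subset\Re^{1+d}$, and $f\in\mathcal F_p$ satisfies $J_Q(f)\le\bar J_{p-1}^\star-\Delta/2$, then $\|f(\phi_k)\|_\psi\le K$.

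If $\mu$ has a log-concave density, $\kappa$ and $K$ can be chosen to depend only on $p$ and $\Delta$.

*Proof.* If the first claim fails, choose counterexamples $Q_j,f_j$ for $\kappa=1/j$ and $K=j$. By the Cramér–Wold theorem, $Q_j\to P$ weakly. Corollary 1 bounds $\|f_j\|_*$, and (7) then bounds $\|f_j(\phi_k)\|_\psi$, a contradiction.

For the second claim we use the following facts [16]. Affine images and weak limits of log-concave laws are log-concave. A log-concave law with nonsingular covariance has a density and convex support. In a fixed dimension, $\|\,|x|\,\|_\psi$ is bounded over all log-concave laws with mean zero and identity covariance.

Take counterexamples $P_j,Q_j,f_j$ in dimensions $d_j$. The function $f_j$ depends on at most $p+1$ linear forms. Hence $f_j=g_j\circ T_j$, where $T_j$ is an affine map onto $\Re^q$, $q=\min(d_j,p+1)$, and $g_j$ has $p$ hinges. We may choose $T_j$ so that $T_jx$ has mean zero and identity covariance under $P_j$. Along a subsequence $q$ is constant.

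Let $P_j',Q_j'$ be the images of $P_j,Q_j$ under $(z,x)\mapsto(z,T_jx)$. The $P'_j$ have uniformly bounded exponential moments. Along a subsequence they converge weakly, with their second moments, to some $P'$. The regressor marginal of $P'$ is log-concave with identity covariance, so it satisfies Assumption 2. Preimages of half-spaces are half-spaces, so $Q_j'\to P'$ weakly as well.

For every fixed hinge function $g$ we have $J_{P'_j}(g)\to J_{P'}(g)$. Also $J^\star_{p-1}(P_j)\le J^\star_{p-1}(P_j')$. Therefore

$$\limsup_jJ_{Q'_j}(g_j)\le\limsup_jJ^\star_{p-1}(P_j')-\Delta/2\le J^\star_{p-1}(P')-\Delta/2.$$

Corollary 1 bounds $\|g_j\|_*$. This bounds $\|f_j\|_\psi$ under $P_j$, again a contradiction. □

*Theorem 2:* Let Assumptions 1 and 2 and (7) hold, and suppose $\bar J^\star_{p-1}-\bar J^\star_p\ge\Delta>0$. There is a constant $C$, depending only on $P$, $p$ and $\Delta$, with the following property. For integers $1\le l\le t$ and $\delta\in(0,1)$, put

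$$\Lambda=\ln(8t/\delta),\qquad\epsilon=\sqrt{l\,d\,\Lambda/t},$$

and suppose $C\epsilon\Lambda^2\le1$. Then, with probability at least $1-\delta-t\beta_l$, every $f\in\mathcal F_p$ with $\xi:=J_t(f)-\inf_{\mathcal F_p}J_t\le\Delta/4$ satisfies

$$\bar J(f)\le\bar J_p^\star+\xi+C\epsilon.$$

If $\mu$ has a log-concave density, $C$ depends only on $p$ and $\Delta$.

*Proof.* Let $\mathcal A$ consist of all half-spaces and all sets $A_{f,s}=\{(z-f(x))^2>s\}$ with $f\in\mathcal F_p$, $s\ge0$. A family with $q$ real parameters, defined by a Boolean formula in $N$ polynomial inequalities of degree at most $D$, has VC-dimension at most $2q\log_2(8eDN)$ [17, Theorem 2.2]. As in [1], the sets $A_{f,s}$ have this form, with $q=(p+1)(d+2)$, $N=2^p+p$ and $D=6$. Thus $\mathcal A$ has VC-dimension $V\le c_pd$, where $c_p$ denotes constants depending only on $p$.

We use the relative deviation inequalities [18, Theorem 5.1]. For the empirical distribution $\tilde P$ of $N$ independent samples from $P$, each of

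$$P(A)-\tilde P(A)\le\varepsilon\sqrt{P(A)},\qquad\tilde P(A)-P(A)\le\varepsilon\sqrt{\tilde P(A)}\tag{8}$$

holds for all $A\in\mathcal A$ with probability at least $1-\delta'$, provided $\varepsilon^2\ge4[V\ln(2N+1)+\ln(4/\delta')]/N$.

Split $1,\dots,t$ into its $l$ residue classes modulo $l$. Each has $N\ge t/(2l)$ elements. By induction from the definition of $\beta_l$, the corresponding samples have a law within $(N-1)\beta_l$ of $P^N$. Take $\delta'=\delta/(3l)$ and $\varepsilon=c_p\epsilon$, and average (8) over the classes, using concavity of the square root. Then (8) holds for $\tilde P=P_t$ with probability at least $1-2\delta/3-t\beta_l$. On this event, for all $A\in\mathcal A$,

$$|P_t(A)-P(A)|\le\varepsilon,\qquad P_t(A)\le P(A)+\varepsilon\sqrt{P(A)}+\varepsilon^2.\tag{9}$$

Take $\kappa,K$ from Proposition 2 and put $L=K+1$. If $\|f\|_\psi\le K$, then $P(A_{f,s})\le2e^{-\sqrt s/L}$, and so

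$$\int_0^\infty\sqrt{P(A_{f,s})}\,ds\le12L^2.\tag{10}$$

For $C$ large enough, $\varepsilon\le\kappa$ and $\epsilon\le\Delta/2$. Fix $g\in\mathcal F_p$ with $\bar J(g)\le\bar J_p^\star+\epsilon$. Proposition 2 with $Q=P$ gives $\|g\|_\psi\le K$. Except with probability $\delta/4$, all $t$ prediction errors of $g$ are at most $L\Lambda$ in absolute value. Integrating (9) for $A_{g,s}$ over $0\le s\le L^2\Lambda^2$ gives

$$J_t(g)\le\bar J(g)+12L^2\varepsilon+L^2\Lambda^2\varepsilon^2\le\bar J_p^\star+C_1\epsilon,$$

where $C_1$ depends only on $p$ and $L$. Increase $C$ so that $C_1\epsilon\le\Delta/4$.

Every $f$ in the statement now satisfies

$$J_t(f)\le\bar J^\star_p+\xi+C_1\epsilon\le\bar J^\star_{p-1}-\Delta/2.$$

Proposition 2 with $Q=P_t$ gives $\|f\|_\psi\le K$. Integrating the first inequality in (8) and using (10), we obtain $\bar J(f)\le J_t(f)+12L^2\varepsilon$. This proves the bound. □

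If $\beta_l\le\rho^l$ with $0<\rho<1$, as in [1], the choice $l=\lceil\ln(t/\delta)/\ln(1/\rho)\rceil$ gives an excess cost of order $\sqrt{d/t}\,\ln(t/\delta)$. The log-concave case includes nonlinear finite impulse response models with a colored Gaussian input, however ill-conditioned its covariance.

### C. The exact rate for systems in the model class

Let $e_k=y_k-f^\circ(\phi_{k-1})$, and let $\mathcal H_k$ be the $\sigma$-algebra generated by the signals up to time $k$.

*Theorem 3:* Let Assumptions 1 and 2 hold, with $f^\circ\in\mathcal F_p\setminus\mathcal G_{p-1}$. Suppose that, for some $\sigma,\tau>0$ and all real $\lambda$,

$$E[e_k^2\mid\mathcal H_{k-1}]=\sigma^2,\qquad E[\exp(\lambda e_k)\mid\mathcal H_{k-1}]\le\exp(\lambda^2\tau^2/2).$$

Then a.s. every PEM sequence with $\xi_t=o(\ln\ln t/t)$ satisfies

$$\limsup_{t\to\infty}\frac{t}{\ln\ln t}\big(\bar J(\hat f_t)-\bar J_p^\star\big)=2\sigma^2.$$

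*Proof. Step 1: localization.* Write $f^\circ=a^\circ+\sum_is_i|\ell_i^\circ|$ with $s_i=\pm1$. The $\ell_i^\circ$ define distinct splitting hyperplanes. For a tuple of affine functions $v=(a,\ell_1,\dots,\ell_p)\in\Re^q$, $q=(p+1)(d+1)$, set

$$F_v=a^\circ+a+\sum_is_i|\ell^\circ_i+\ell_i|.$$

Apply Proposition 1 to any subsequence of $\hat f_t$. By (1), (3) and (6), the limit is $f^\circ$. By Lemma 1, each of the $p$ hyperplanes of $f^\circ$ occurs in (5). Hence there are $p$ groups with one element each, and no idle index. After relabeling and changing signs, $\ell_{it}$ tends to a positive multiple of $\ell_i^\circ$, $\eta_{it}\ell_{it}\to s_i\ell_i^\circ$, and $a_t\to a^\circ$. Since the subsequence was arbitrary, $\hat f_t=F_{v_t}$ for large $t$, with $v_t\to0$.

*Step 2: expansion.* Write $F_v-f^\circ=\zeta^Tv+R_v$, where

$$\zeta(x)^Tv=a(x)+\sum_is_i\ell_i(x)\operatorname{sgn}\ell_i^\circ(x).$$

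By Lemma 1, $\Gamma=\int\zeta\zeta^Td\mu$ is positive definite. We have $R_0=0$ and, for $|v|,|v'|\le\rho$,

$$|R_v-R_{v'}|\le|v-v'|M_\rho,\qquad M_\rho(x)=2p(1+|x|)\,\mathbf 1\{\min_i|\ell_i^\circ(x)|\le\rho(1+|x|)\}.$$

By Assumption 2(i), $\omega_\rho:=\rho+\int M_\rho^2\,d\mu\to0$ as $\rho\to0$. Define

$$W_t=\sum_{k\le t}e_k\zeta(\phi_{k-1}),\qquad Z_t(v)=\sum_{k\le t}e_kR_v(\phi_{k-1}).$$

Apply the ergodic theorem to $\zeta\zeta^T$ and to $M_\rho^2$ for dyadic $\rho$. Almost surely, along every sequence $v=v(t)\to0$,

$$J_t(F_v)-J_t(f^\circ)=v^T\Gamma v-\tfrac2tv^TW_t-\tfrac2tZ_t(v)+o(|v|^2).\tag{11}$$

Similarly, $\bar J(F_v)-\bar J_p^\star=v^T\Gamma v+o(|v|^2)$.

*Step 3: the remainder.* Fix a dyadic $\rho<1$, and let $N=2^j$. Let $Z_t^N$ be $Z_t$ with its $k$th term multiplied by the predictable indicator of

$$\Big\{\sum_{i\le k}M_\rho^2(\phi_{i-1})\le N\omega_\rho\Big\}.$$

By the ergodic theorem, a.s. $Z_t^N=Z_t$ for all $t\le N$ once $N$ is large. The maximal inequality for exponential supermartingales gives, for $|v|,|v'|\le\rho$ and $s\ge0$,

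$$\Pr\Big\{\max_{t\le N}|Z_t^N(v)-Z_t^N(v')|>s\tau|v-v'|\sqrt{N\omega_\rho}\Big\}\le2e^{-s^2/2}.$$

For $r\le\rho$ and $i\ge1$, take an $r2^{-i}$-net of the ball $|v|\le r$ with at most $(3\cdot2^i)^q$ points. Use $\{0\}$ at level zero, and link each point to a nearest point of the preceding level. Apply the last inequality to the links at level $i$, with $s+ci$ in place of $s$, where $c=c(q)$ is large. Summing over levels and using continuity in $v$, we get

$$\Pr\Big\{\max_{t\le N}\sup_{|v|\le r}|Z^N_t(v)|>(2s+4c)\tau r\sqrt{N\omega_\rho}\Big\}\le e^{-s^2/2}.$$

Take $s=\sqrt{6\ln j}$ and all dyadic $r\in[1/N,\rho]$. The total probability is at most $j^{-2}$. By the Borel–Cantelli lemma, a.s. for all large $t$ and all $|v|\le\rho$,

$$|Z_t(v)|\le c'\tau\sqrt{\omega_\rho}\,(|v|+1/t)\sqrt{t\ln\ln t},$$

where $c'$ does not depend on $\rho$. Put $r_t=\sqrt{\ln\ln t/t}$. Since $\rho$ can be arbitrarily small, $Z_t(v)/t=o(|v|^2+r_t^2)$ along every sequence $v\to0$.

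*Step 4: conclusion.* For stationary ergodic martingale differences of variance $\sigma^2$, the partial sums divided by $\sqrt{2\sigma^2t\ln\ln t}$ have upper limit one a.s. [19]. Apply this to the projections of $\Gamma^{-1/2}W_t$ on a countable dense set of unit vectors, and use finite nets of the sphere. For $\bar v_t=\Gamma^{-1}W_t/t$ this gives

$$\limsup_t\ \bar v_t^T\Gamma\bar v_t/r_t^2=2\sigma^2.$$

Now insert (11) in $J_t(F_{v_t})\le J_t(F_{\bar v_t})+\xi_t$. We obtain

$$(v_t-\bar v_t)^T\Gamma(v_t-\bar v_t)=o(|v_t|^2+r_t^2).$$

Hence $v_t-\bar v_t=o(r_t)$, and $\bar J(\hat f_t)-\bar J_p^\star=\bar v_t^T\Gamma\bar v_t+o(r_t^2)$. □

*Remark 3:* The constant does not depend on $p$ or $d$. The proof only needs to compare $\hat f_t$ with $F_v$ for small $v$; in Step 1, comparison with $F_0$ can replace (6). The theorem therefore holds also for PEM over any parameter set, compact or not, with a true parameter in its interior. □

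### D. Necessity of the conditions

When a hinge is superfluous, Theorem 1 exhibits one bad PEM sequence. We now show that neither a better choice among minimizers nor a different method can remove the difficulty. An *algorithm* is any sequence of predictors $\hat f_t(x)$, jointly measurable in $x$ and $w_1,\dots,w_t$. The predictors need not be piecewise affine.

*Theorem 4:* Let $n=0$, $m=1$ and $p\ge1$. Suppose that an algorithm satisfies $\bar J(\hat f_t)\to\bar J_p^\star$ in probability for every bounded, geometrically beta-mixing process obeying Assumptions 1 and 2 and $\bar J_p^\star<\bar J^\star_{p-1}$. Then there are a beta-mixing process obeying Assumptions 1 and 2, with input in $[0,1]$ and $f^\circ\in\mathcal F_{p-1}$, and times $t_j$ such that $\bar J(\hat f_{t_j})\to\infty$ a.s.

*Proof.* The construction uses numbers $1=h_0>h_1>\cdots$ and $\nu_i\in(0,1]$, chosen below.

*The process.* Let $U_k$ be i.i.d. uniform on $[0,1]$. Independently, for each $i\ge1$, let $\{B_{i,k}\}_k$ be a stationary chain on $\{0,1\}$. At each step it is redrawn from the Bernoulli law of mean $4^{-i}$ with probability $\nu_i$, and otherwise keeps its value. Let $I_k$ be the largest $i$ with $B_{i,k}=1$, or zero if there is none. Then

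$$\Pr\{I_k=0\}\ge\tfrac23,\qquad r_i:=\frac{\Pr\{I_k=i\}}{\Pr\{I_k=0\}}=\frac{4^{-i}}{\prod_{l=1}^{i}(1-4^{-l})}\ge4^{-i}.$$

Fix $g_0\in\mathcal F_{p-1}$ with $p-1$ distinct kinks in $(1/2,1)$. For $j\ge1$ put

$$D_j=1+\sum_{1\le i<j}r_i/h_i,\qquad g_j(x)=4^jD_j(1-x/h_j)_+ .$$

Define $u_{k-1}=h_{I_k}U_k$ and

$$y_k=g_0(u_{k-1})+\begin{cases}\sum_{i\ge1}g_i(u_{k-1}),&I_k=0,\\ -(h_i/r_i)\,g_i(u_{k-1}),&I_k=i\ge1.\end{cases}$$

We require $h_j\le64^{-j}D_j^{-2}$. Then $\|g_j\|_{L^2[0,1]}\le2^{-j}$ and $(h_j/r_j)g_j\le1$ on $[0,1]$, so $y_k$ has finite variance. The input has a positive density on $[0,1]$, so Assumption 2 holds. At a point $x\in(0,h_i)$, regime $i$ has weight $r_i/h_i$ relative to regime zero. The terms $g_i$ therefore cancel in conditional mean, and $f^\circ=g_0$.

The vector $(B_{i,k})_i$ is a stationary Markov chain on the countable set of finitely supported binary sequences. All its transition probabilities are positive. A stationary, irreducible, aperiodic chain on a countable set is beta-mixing [20, Theorem 3.2]. Hence $\{w_k\}$ is beta-mixing, and in particular ergodic.

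*The auxiliary processes.* Define the $j$th process by deleting the chains with $i\ge j$ and the functions $g_i$ with $i>j$. It depends only on $h_1,\dots,h_j$ and $\nu_1,\dots,\nu_{j-1}$. It is bounded, satisfies Assumptions 1 and 2, and has $\beta_l\le(1-\prod_{i<j}\nu_i)^l$. The ratios $r_i$, $i<j$, are unchanged, so its regression function is

$$f_j^\circ=g_0+g_j/D_j=g_0+4^j(1-x/h_j)_+ .$$

This function has $p$ distinct kinks in $(0,1)$, so it lies in $\mathcal F_p\setminus\mathcal G_{p-1}$. By Theorem 1, the hypothesis on the algorithm applies. By (1), there is $t_j>t_{j-1}$ (with $t_0=0$) such that, for the $j$th process,

$$\frac1{h_j}\int_0^{h_j}(\hat f_{t_j}-f_j^\circ)^2dx\le1\tag{12}$$

with probability at least $1-2^{-j}$. Starting from $h_1=1/64$, choose in turn $t_j$, then $\nu_j=1/t_j$, and then $h_{j+1}<h_j$ satisfying the earlier requirement and $h_{j+1}\le2^{-j}/t_j$.

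*Comparison.* The first $t_j$ data of the full process and of the $j$th process agree unless, for some $k\le t_j$, either $U_k<h_{j+1}$ or $B_{i,k}=1$ for some $i\ge j$. This has probability at most

$$t_jh_{j+1}+\sum_{i\ge j}4^{-i}(1+t_j\nu_i)\le2^{-j}+3\cdot4^{-j}.$$

By the Borel–Cantelli lemma, a.s. (12) holds for the full process for all large $j$. For these $j$,

$$\bar J(\hat f_{t_j})\ge\frac{\Pr\{I_k=j\}}{h_j}\int_0^{h_j}(\hat f_{t_j}-g_0)^2dx\ge\frac23\,4^{-j}\Big(\frac{4^j}{\sqrt3}-1\Big)^2\to\infty.\qquad\square$$

*Proposition 3:* For each of the two parts of Assumption 2, there is a process satisfying Assumption 1 and the other part, with $\bar J_p^\star<\bar J^\star_{p-1}$ for some $p$, such that a.s., for every $t$, the cost $\bar J$ is unbounded on the set of exact minimizers of $J_t$.

*Proof. Without (i).* Take $n=0$, $m=1$ and $p=3$. Let the inputs be i.i.d., equal to zero with probability $1/2$ and otherwise uniform on $[-1,1]$. Let $y_k=\mathbf 1\{u_{k-1}=0\}$. Narrow tent functions show that $\bar J_3^\star=0$.

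Suppose $f_j\in\mathcal F_2$ tends to zero in $L^2[-1,1]$. Along a subsequence, the lengths of its affine pieces in $[-1,1]$ converge. On each piece of positive limiting length, $f_j\to0$ uniformly. The origin lies in such a piece, or in a single piece between two of them. Hence $f_j(0)\to0$, which shows that $\bar J^\star_2>0$.

Finally, a tent supported in a small interval around zero, with value one at zero, fits all data exactly. Keep its right foot and the positive abscissa of its apex fixed, and move its left foot to zero. Its height and its theoretical cost then tend to infinity.

*Without (ii).* Take $n=0$, $m=3$ and $p=7$. Identify the regressor space with $\{x\in\Re^4:\sum_ix_i=0\}$ by setting $x_i=\phi^{(i)}+\sum_{l=1}^3\phi^{(l)}$ for $i\le3$. Let $C_i=\{x:x_l>0\ \forall l\ne i\}$. This cone is generated by the vectors $\mathbf e_l-\mathbf e_i$, where the $\mathbf e_i$ are the coordinate vectors.

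Let $\mu$ be the standard Gaussian law of $\phi$, conditioned on the union of the eight cones $\pm C_i$. It is exchangeable, so it is the law of three consecutive values of a stationary second order Markov chain $\{u_k\}$. After any two values, every sufficiently large value is allowed, and all positive triples are allowed. The chain is therefore irreducible, hence ergodic.

A plane $\{\gamma+\alpha x=0\}$ that misses all eight cones has $\gamma=0$, and each $\alpha_i$ is the largest or the smallest entry of $\alpha$. Thus there are exactly seven such planes $H$, given by

$$\ell_H\in\{x_1,\ x_2,\ x_3,\ x_4,\ x_1+x_2,\ x_1+x_3,\ x_1+x_4\}.$$

Consider a combination of the $|\ell_H|$ with coefficients $c_i$ and $c_{il}$, where complementary pairs $il$ are identified. It vanishes on the cones exactly when it vanishes at all $\mathbf e_i-\mathbf e_l$, that is, when

$$c_i+c_l+c_{12}+c_{13}+c_{14}-c_{il}=0\quad\text{for all }i\ne l.$$

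Comparing complementary pairs shows that all $c_i$ are equal, and then $c_{il}=-c_1$. The combination is therefore a multiple of the expression in Hlawka's inequality,

$$h(x)=\sum_{i=1}^4|x_i|-\sum_{l=2}^4|x_1+x_l|=:\sum_Hc_H|\ell_H(x)|.\tag{13}$$

Let $\sigma_H\in\{\pm1\}^4$ list the signs of $\ell_H$ on $C_1,\dots,C_4$. These vectors span $\Re^4$, and no two are proportional. Choose $\lambda=\sum_H\kappa_H\sigma_H$ outside the span of any three of them. Let $y_k=f^\circ(\phi_{k-1})$, where $f^\circ=\pm\lambda_i$ on $\pm C_i$. Consider

$$f_{K,v}(x)=\sum_Hc_H\,|K\ell_H(x+v)+c_H\kappa_H|\in\mathcal F_7.$$

This function differs from $Kh(x+v)$ by at most $\sum_H|\kappa_H|$. If $x+v$ lies in one of the cones, it equals $f^\circ(x+v)$ for large $K$. Taking $v=0$ shows that $\bar J^\star_7=0$.

Now take for $v$ a positive multiple of $(1,1,-1,-1)$, so small that adding it leaves each observed regressor in its cone. For large $K$, $J_t(f_{K,v})=0$. But $h(v)>0$, so $h(x+v)$ is positive near the origin, and $\bar J(f_{K,v})\to\infty$ as $K\to\infty$.

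It remains to prove $\bar J_6^\star>0$. Suppose $f_j\in\mathcal F_6$ and $\bar J(f_j)\to0$. Step 1 of Proposition 1 does not use Assumption 2(ii), so we may apply it and define $b_{H,j}$ by (4). If a limiting plane meets a cone, comparing two adjacent cells within that cone gives $b_{H,j}\to0$. The other limiting splitting planes form a subset $S$ of the seven planes. Subtracting the affine pieces on $C_i$ and $-C_i$ gives

$$\sum_{H\in S}\sigma_Hb_{H,j}\to\lambda .$$

By the choice of $\lambda$, the vectors $\sigma_H$, $H\in S$, span $\Re^4$. Hence $4\le|S|\le6$, and at most $6-|S|$ of the corresponding groups have more than one element.

If the $b_{H,j}$ are bounded along a subsequence, take limits and evaluate at $x=0$. Groups with one element contribute zero. So $\lambda$ is in the span of at most two of the $\sigma_H$, which is impossible.

Otherwise, normalize and take limits. This gives a nontrivial identity $\sum_{H\in S}\sigma_Hb_H=0$, in which $b_H$ is a multiple of $\ell_H$ for each group with one element. There are three cases.

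- If $|S|=4$, the identity contradicts linear independence.
- If $|S|=5$, the $\sigma_H$ satisfy a unique linear relation, which has at least three nonzero coefficients. So at least three of the $b_H$ are nonzero and proportional. Two of them belong to groups with one element, which contradicts the distinctness of the planes.
- If $|S|=6$, a nontrivial combination of six of the $|\ell_H|$ vanishes on the cones. This is impossible, because all seven coefficients in (13) are nonzero.

Hence $\bar J_6^\star>0$. □

## IV. CONCLUSIONS

Under the excitation condition, the asymptotic optimality proved in [1] extends to unconstrained parameters and to ergodic data of finite variance exactly when the last hinge improves the best achievable prediction. In that case the identified predictors stay within a fixed envelope of linear growth, even if their parameters diverge. No algorithm can extend the guarantee to all the remaining systems under ergodicity, or even under beta-mixing with an unrestricted rate.

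Two quantitative questions remain open. The constant in Theorem 2 is obtained by compactness, so its dependence on $p$ and $\Delta$ is not explicit. The exact rate in Theorem 3 is proved only for systems in the model class.
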